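# Optimal Coarse Correlated Equilibria in Mean Field Games: Faster Learning and Sharp Bounds for Finite Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a moderator can learn an optimal coarse correlated equilibrium of a continuous-time mean field game. Campi, Cannerozzi and Tzouanas obtained a primal-dual gap of order $N^{-1/2}$ after $N$ iterations, assuming that a strict equilibrium exists and that best deviations are unique. We remove both assumptions and improve the rate to $N^{-3/4}$. An iteration of our algorithm solves one mean field control problem and one standard control problem, in place of a convex program over all lotteries, and the output has at most $N$ atoms. The rate is minimax optimal for lotteries with $N$ atoms. If the drift depends on the population, such lotteries may converge arbitrarily slowly. For the flocking and emission abatement games, the rate improves to $N^{-5/2}$.

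**AMS 2020:** 91A16, 91A26, 90C25.

## 1. Introduction

Mean field games [10, 11] describe large symmetric populations through a representative player and a flow of measures. In a coarse correlated equilibrium (CCE) [17], a moderator draws recommendations from a public lottery, and no player gains by opting out before the draw. Continuous-time mean-field CCEs were studied in [3, 4]. Learning methods for finite mean field games were developed in [18, 19].

Since CCEs are rarely unique, the moderator may look for one that minimizes her own cost $\Gamma^0$. Campi, Cannerozzi and Tzouanas [5] cast this problem as a linear program over lotteries $\rho$, with the constraint that the external regret $\mathcal{ER}(\rho)$ is nonpositive. They prove that a solution exists. When the drift does not depend on the population, they also give a primal-dual algorithm for the Lagrangian $\Gamma^0+\lambda\mathcal{ER}$. Their convergence theorem [5, Theorem 6.1] bounds the gap against a pair $(\rho,\lambda)$ by $O((1+\lambda)^2N^{-1/2})$.

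That theorem has two further hypotheses: every lottery has a unique best deviation, and some lottery has strictly negative regret. The second one fails in every monotone game (Remark 3.1). Moreover, each primal step minimizes a functional containing $\mathcal{ER}$ over all lotteries, and the stated regret bound involves the unknown gap in the moderator's cost.

Our first contribution, Theorem 4.1, is an algorithm that needs neither hypothesis and whose gap is at most

$$C(1+\lambda)\Big(\frac{\min\{1+\lambda,\log N\}}{N}\Big)^{3/4}.$$

In particular, the moderator's cost exceeds the optimum by $O(N^{-3/4})$, and the regret is $O((\log N/N)^{3/4})$. The logarithm disappears whenever a Lagrange multiplier exists, and hence under the hypotheses of [5]. The algorithm solves at most $N$ mean field control problems and $N$ standard control problems, and returns a lottery over at most $N$ flows.

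Our second contribution consists of two lower bounds. Theorem 5.1 shows that, over games with fixed bounds on the data, lotteries with $N$ atoms cannot improve on the order $N^{-3/4}$. Proposition 5.1 shows that the restriction on the drift, which we share with [5], cannot simply be dropped.

The exponent comes from the way a deviating player sees the population. She sees only a Lipschitz curve and a terminal value, and her cost is linear in the indicator of the region below the curve. These indicators lie within $O(k^{-1/4})$ of a $k$-dimensional subspace of $L^2$. A cutting-plane method turns this into a gain of $N^{-1/4}$ over the usual rate.

Several ingredients come from earlier work. Lagrangian games for optimal equilibria appear in [26, 5]. We reduce a bilinear game with two linear optimization oracles to a variational inequality as in Cox, Juditsky and Nemirovski [6], and recover the lottery from an accuracy certificate [20]. The queries follow the center of gravity method [13, 21], with a Gaussian measure in place of volume. Our use of Šidák's inequality follows Gluskin and Giannopoulos [9, 8].

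Gains over $N^{-1/2}$ due to compactness are known in approximation theory [15, 24], and the exponent $3/4$ also governs half-plane discrepancy [1, 16]. The closest optimization result we know is due to Bullins, Guzmán, Martínez-Rubio and Molina [2]. They obtain such gains, up to logarithms, for Lipschitz convex minimization over Sobolev balls. In our problem both feasible sets are accessed only through control problems, and the multiplier has no a priori bound.

**Structure of the paper.** Section 2 lists the assumptions, and Section 3 recalls the linear programming formulation. Section 4 presents the algorithm and its convergence analysis. Section 5 proves the lower bounds, and Section 6 treats the two examples of [5]. Appendix A contains the technical results.

## 2. Assumptions

Fix a horizon $T>0$, an action space $A\subset\mathbb R$, a volatility $\sigma>0$, an initial law $m_0^*$ and a drift $b(t,x,a)$. The player's costs are

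$$f(t,x,m,a)=\bar f\Big(t,x,\int\hat f(t,x')\,m(dx',da'),a\Big),\qquad g(x,\overline m)=\bar g\Big(x,\int\hat g\,d\overline m\Big).$$

The moderator's costs $f^0,g^0$ are built in the same way from $\bar f^0,\hat f^0,\bar g^0,\hat g^0$.

**Assumptions 2.1.** There is a constant $c\ge1$ with the following properties.

- **(S1)** $A\subset[-c,c]$ is nonempty and compact, and $T,\sigma\le c$.
- **(S2)** $m_0^*$ has a finite moment of some order greater than $2$, and $\int x^2dm_0^*\le c$.
- **(S3)** $b$ is measurable, continuous in $(x,a)$, bounded by $c$ and $c$-Lipschitz in $x$.
- **(S4)** $\bar f$ is measurable and continuous in $(x,y,a)$, with
$$|\bar f(t,x,y,a)|\le c(1+x^2+y^2),$$
$$|\bar f(t,x,y,a)-\bar f(t,x,y',a)|\le c(1+|x|+|y|+|y'|)|y-y'|.$$
The function $\hat f$ is $C^{1,2}$, its derivatives are bounded by $c$, and $|\hat f(0,0)|\le c$. The same holds for $\bar f^0,\hat f^0$.
- **(S5)** $\bar g,\bar g^0$ are continuous and satisfy the two inequalities in (S4). The functions $\hat g,\hat g^0$ are continuous and bounded in absolute value by $c(1+|x|)$.

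These are Assumptions 2.1 and 5.2 of [5], which underlie the whole learning part of that paper, with the constants merged into one. They are in force everywhere except in Section 5.2. No convexity in the action and no monotonicity are required.

## 3. Linear Programming

Let $\mathcal R$ be the set of pairs $\boldsymbol m=(m,\overline m)$ of the following kind. The first component is a measurable flow of probability measures on $\mathbb R\times A$, defined $dt$-a.e., with time-integrable second moment. The second belongs to $\mathcal P_2(\mathbb R)$. For every $\varphi\in C_b^{1,2}([0,T]\times\mathbb R)$,

$$\int\varphi(T,\cdot)\,d\overline m-\int\varphi(0,\cdot)\,dm_0^*=\int_0^T\!\!\int\Big(\partial_t\varphi+b\,\partial_x\varphi+\frac{\sigma^2}2\partial_x^2\varphi\Big)dm_t\,dt.$$

Convergence in $\mathcal R$ means convergence of $m_t(dx,da)dt$ and of $\overline m$ against continuous functions of quadratic growth. A *lottery* is an element of $\mathcal M:=\mathcal P(\mathcal R)$, which carries the weak topology.

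For $\boldsymbol m,\boldsymbol\kappa\in\mathcal R$, set

$$F[\boldsymbol m](\boldsymbol\kappa)=\int_0^T\!\!\int f(t,x,m_t,a)\,\kappa_t(dx,da)\,dt+\int g(x,\overline m)\,\overline\kappa(dx),$$

and $G(\boldsymbol m,\boldsymbol\kappa)=F[\boldsymbol m](\boldsymbol m)-F[\boldsymbol m](\boldsymbol\kappa)$. Define $F^0(\boldsymbol m)$ like $F[\boldsymbol m](\boldsymbol m)$, with $(f^0,g^0)$ in place of $(f,g)$.

**Definition 3.1.** The moderator's cost and the external regret of $\rho\in\mathcal M$ are

$$\Gamma^0(\rho)=\int F^0\,d\rho,\qquad \mathcal{ER}(\rho)=\sup_{\boldsymbol\kappa\in\mathcal R}\int G(\boldsymbol m,\boldsymbol\kappa)\,\rho(d\boldsymbol m).$$

The lottery $\rho$ is an *LP-CCE* if $\mathcal{ER}(\rho)\le0$. An LP-CCE is *optimal* if it attains $V^{LP}:=\inf\{\Gamma^0(\rho):\mathcal{ER}(\rho)\le0\}$.

As in [5], the Lagrangian and the primal-dual gap on $\mathcal M\times\mathbb R_+$ are

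$$L(\rho,\lambda)=\Gamma^0(\rho)+\lambda\,\mathcal{ER}(\rho),\qquad \mathrm{Gap}_{(\rho,\lambda)}(\widehat\rho,\widehat\lambda)=L(\widehat\rho,\lambda)-L(\rho,\widehat\lambda).$$

We use the following known facts.

**Lemma 3.1** ([5, Lemmas 4.1, 5.5, 6.2, Theorems 5.1, A.1] and [7, Theorem C.6]).

1. *$\mathcal R$ is compact and metrizable. The map $\boldsymbol m\mapsto\int_0^T\!\int h\,dm_t\,dt$ is continuous whenever $h$ is measurable, continuous in $(x,a)$, and bounded by a multiple of $1+x^2$.*
2. *$F$ is jointly continuous and $F^0$ is continuous. The functional $\mathcal{ER}$ is convex and continuous.*
3. *An optimal LP-CCE exists.*
4. *For every $\boldsymbol m\in\mathcal R$ there are a measurable $q:[0,T]\times\mathbb R\to\mathcal P(A)$ and a solution of*
$$dX_t=\int_A b(t,X_t,a)\,q_t(X_t)(da)\,dt+\sigma\,dW_t,\qquad X_0=\xi\sim m_0^*,$$
*such that $X_T\sim\overline m$ and $m_t(dx,da)=\mathbb P(X_t\in dx)\,q_t(x)(da)$ for a.e. $t$.*

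We always use the version of $m$ given by part 4. Conversely, by Itô's formula, the state-action laws of any progressively measurable control define an element of $\mathcal R$.

**Remark 3.1.** Call the game *strictly feasible* if $\mathcal{ER}(\overline\rho)<0$ for some $\overline\rho\in\mathcal M$. This is Assumption 6.1 of [5]. In a game that is monotone in the sense of Lasry and Lions, $G(\boldsymbol m,\boldsymbol m')+G(\boldsymbol m',\boldsymbol m)\ge0$. Then $\mathcal{ER}(\rho)\ge\iint G\,d\rho\,d\rho\ge0$ for every $\rho$, so no monotone game is strictly feasible.

## 4. Learning Algorithm

We first write the regret as a bilinear form on a Hilbert space. We then solve the saddle-point problem with a bounded multiplier, and finally remove the bound.

### 4.1. A Hilbert space representation of the external regret

**Definition 4.1.** A *representation of order $\alpha>0$ with constant $K\ge1$* consists of a Hilbert space $H$, a continuous map $\zeta:\mathcal R\to H$, a weakly continuous map $w:\mathcal R\to H$, a vector $w^0\in H$, and orthogonal projections $0=P_0\le P_1\le\cdots$. For all $\boldsymbol m,\boldsymbol\kappa\in\mathcal R$ and $i\ge0$, we require

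$$F^0(\boldsymbol m)=\langle w^0,\zeta(\boldsymbol m)\rangle,\qquad G(\boldsymbol m,\boldsymbol\kappa)=\langle w(\boldsymbol\kappa),\zeta(\boldsymbol m)\rangle,\tag{4.1}$$

$$\|w^0\|,\|w(\boldsymbol\kappa)\|\le K,\qquad \operatorname{rank}P_i\le K4^i,\qquad \|(\mathrm{Id}-P_i)\zeta(\boldsymbol m)\|\le K4^{-\alpha i}.\tag{4.2}$$

**Lemma 4.1.** *There is a representation of order $1/4$ whose constant depends only on $c$.*

*Proof.* Let $X$ be the process associated with $\boldsymbol m$. To treat the terminal cost together with the running cost, we extend time to $[0,T+1]$. For $t\le T$, set

$$y_{\boldsymbol m}(t)=\mathbb E[\hat f(t,X_t)],\qquad \Phi_{\boldsymbol\kappa}(t,y)=\int\bar f(t,x,y,a)\,\kappa_t(dx,da).$$

For $t>T$, set $y_{\boldsymbol m}(t)=\int\hat g\,d\overline m$ and $\Phi_{\boldsymbol\kappa}(t,y)=\int\bar g(x,y)\,\overline\kappa(dx)$. Then

$$F[\boldsymbol m](\boldsymbol\kappa)=\int_0^{T+1}\Phi_{\boldsymbol\kappa}(t,y_{\boldsymbol m}(t))\,dt.\tag{4.3}$$

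The drift is bounded, so $\sup_t\mathbb E[X_t^2]$ is bounded in terms of $c$. Hence $|y_{\boldsymbol m}|\le R$ for some $R=R(c)$. Put $Q=[0,T+1]\times[-R,R]$. By Itô's formula and (S4)–(S5), there is $M=M(c)$ such that:

- $y_{\boldsymbol m}$ is $M$-Lipschitz on $[0,T]$;
- on $Q$, the function $\Phi_{\boldsymbol\kappa}$ is bounded by $M$ and $M$-Lipschitz in $y$;
- $|F|$ and $|F^0|$ are bounded by $M$.

Let $H=\mathbb R^3\times L^2(Q)$ and $\chi_{\boldsymbol m}(t,y)=\mathbf 1\{y\le y_{\boldsymbol m}(t)\}$. Define $w^0=(1,0,0,0)$ and

$$\zeta(\boldsymbol m)=\big(F^0(\boldsymbol m),F[\boldsymbol m](\boldsymbol m),1,\chi_{\boldsymbol m}\big),\qquad w(\boldsymbol\kappa)=\Big(0,1,-\int_0^{T+1}\Phi_{\boldsymbol\kappa}(t,-R)\,dt,-\partial_y\Phi_{\boldsymbol\kappa}\Big).$$

These vectors are bounded in terms of $c$. Identity (4.1) follows from (4.3) by integrating $\partial_y\Phi_{\boldsymbol\kappa}$ from $-R$ to $y_{\boldsymbol m}(t)$.

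If $\boldsymbol m^k\to\boldsymbol m$, then $y_{\boldsymbol m^k}\to y_{\boldsymbol m}$ weakly, and hence uniformly by the Lipschitz bound. Since $\|\chi_{\boldsymbol m}-\chi_{\boldsymbol m'}\|^2=\int|y_{\boldsymbol m}-y_{\boldsymbol m'}|\,dt$, the map $\zeta$ is continuous.

By Lemma 3.1(1), the third coordinate of $w(\boldsymbol\kappa)$ is continuous in $\boldsymbol\kappa$. So is the integral of $\partial_y\Phi_{\boldsymbol\kappa}$ over any rectangle. Indicators of rectangles span a dense subspace and $w$ is bounded, so $w$ is weakly continuous.

For $i\ge1$, divide each of $[0,T]$ and $[-R,R]$ into $2^i$ equal intervals, and keep $(T,T+1]$ as one more time interval. Let $P_i$ project onto the product of $\mathbb R^3$ with the step functions on this grid. Its rank is $3+2^i(2^i+1)\le3\cdot4^i$.

The curve $y_{\boldsymbol m}$ is uniformly within $(MT+2R)2^{-i}$ of a curve that is constant on each time interval and takes grid values. The region below the latter curve is a union of cells. Therefore

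$$\|(\mathrm{Id}-P_i)\zeta(\boldsymbol m)\|^2\le(T+1)(MT+2R)\,2^{-i},$$

which gives (4.2) with $\alpha=1/4$. ∎

The algorithm accesses the game through two kinds of subproblems.

- **Mean field control.** Given $v=(v^1,v^2,v^3,\varphi)\in H$, minimize $\langle v,\zeta(\boldsymbol m)\rangle$ over $\mathcal R$. Up to a constant, the cost is
$$v^1F^0(\boldsymbol m)+v^2F[\boldsymbol m](\boldsymbol m)+\int_0^{T+1}\!\!\int_{-R}^{y_{\boldsymbol m}(t)}\varphi(t,y)\,dy\,dt.$$
No lottery and no equilibrium constraint appear.
- **Standard control.** Given $z=(z^1,z^2,z^3,\chi)\in H$, maximize $\langle w(\boldsymbol\kappa),z\rangle$ over $\mathcal R$. This is a single-agent minimization problem with running cost
$$z^3\bar f(t,x,-R,a)+\int_{-R}^R\partial_y\bar f(t,x,y,a)\chi(t,y)\,dy$$
and the analogous terminal cost. For $z=\int\zeta\,d\rho$, the maximum equals $\mathcal{ER}(\rho)$.

Both problems have solutions by compactness. Any solution may be used.

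### 4.2. Primal-dual algorithm with a bounded multiplier

Fix a representation of order $\alpha$, a number of iterations $n\ge1$ and a bound $\Lambda>0$. Set $\alpha'=\alpha+\frac12$ and

$$B=K\Big(1+\frac{4^\alpha}{1-4^{-\alpha}}\Big),\qquad \tau^2=\frac{8B^2}{n},\qquad \delta_n=34B^2(48\alpha K)^\alpha\,n^{-\alpha'}.$$

Let $r$ be the largest positive integer with $12\alpha K4^r\le n$, and let $r=0$ if there is none. Put $s_i=4^{\alpha r-2\alpha i}$. Let $S$ be the operator on $H$ that multiplies the range of $P_i-P_{i-1}$ by $s_i$ for $1\le i\le r$, and multiplies $\ker P_r$ by $s_r$. By the choice of $r$ and by (4.2),

$$s_r\le\Big(\frac{48\alpha K}n\Big)^\alpha,\qquad \|S^{-1}\zeta(\boldsymbol m)\|\le K4^\alpha\sum_{i=1}^r4^{\alpha(i-r)}+K\le B.\tag{4.4}$$

For $\lambda\in[0,\Lambda]$, write $\omega(\lambda,\boldsymbol\kappa)=(w^0+\lambda w(\boldsymbol\kappa))/(1+\Lambda)$. This vector has norm at most $B$.

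> **Algorithm 1 (bounded multiplier).** Set $\mathcal K_0=H\times H$. For $k=1,\dots,n$:
>
> 1. Let $u_k=(p_k,v_k)$ be the mean of the Gaussian law $\mathcal N(0,\tau^2\mathrm{Id})$ on $\operatorname{span}(\nu_1,\dots,\nu_{k-1})$, conditioned on $\mathcal K_{k-1}$. In particular $u_1=0$.
> 2. *(Primal)* Choose $\boldsymbol m_k\in\mathcal R$ minimizing $\langle v_k,\zeta(\boldsymbol m)\rangle$.
> 3. *(Dual)* Choose $\boldsymbol\kappa_k\in\mathcal R$ maximizing $\langle w(\boldsymbol\kappa),Sp_k\rangle$. Set $\lambda_k=\Lambda$ if the maximum is positive, and $\lambda_k=0$ otherwise.
> 4. With $\zeta_k=\zeta(\boldsymbol m_k)$ and $\omega_k=\omega(\lambda_k,\boldsymbol\kappa_k)$, set
> $$\nu_k=\big(S(\omega_k-v_k),\,Sp_k-\zeta_k\big),\qquad \mathcal K_k=\mathcal K_{k-1}\cap\{u:\langle\nu_k,u_k-u\rangle\ge0\}.$$
>
> Choose a probability vector $\pi$ minimizing
> $$\sum_k\pi_k\langle\nu_k,u_k\rangle+\sqrt2B\,\Big\|\sum_k\pi_k\nu_k\Big\|.$$
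> Return $\widetilde\rho=\sum_k\pi_k\delta_{\boldsymbol m_k}$ and $\widetilde\lambda=\sum_k\pi_k\lambda_k$.

The set $\mathcal K_k$ is a cylinder over $\operatorname{span}(\nu_1,\dots,\nu_k)$. Its Gaussian measure $\gamma(\mathcal K_k)$ and its conditional mean are therefore the same in every finite-dimensional subspace containing these vectors. By Lemma A.1(1) and induction, $\gamma(\mathcal K_k)\ge e^{-k}$, so the algorithm is well defined.

**Proposition 4.1.** *For every $\rho\in\mathcal M$ and $\lambda\in[0,\Lambda]$,*

$$\mathrm{Gap}_{(\rho,\lambda)}(\widetilde\rho,\widetilde\lambda)\le(1+\Lambda)\delta_n.$$

*Proof.* The argument has three steps.

**Step 1.** We bound the cuts. Lemma A.1(2) and $\gamma(\mathcal K_{k-1})\ge e^{-n}$ give $\|u_k\|\le\tau\sqrt{2n}=4B$. Let $D=s_r(S\oplus S)^{-1}$. By (4.4),

$$\|D\nu_k\|=s_r\big\|(\omega_k-v_k,\;p_k-S^{-1}\zeta_k)\big\|\le(4+\sqrt2)Bs_r\le6Bs_r.$$

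Since $12\sqrt8<34$, it follows that $2\tau\|D\nu_k\|\le\delta_n$.

The operator $D$ is the identity on the orthogonal complement of the range of $P_r\oplus P_r$. On that range, its eigenvalues are $4^{-2\alpha(r-i)}$ for $1\le i\le r$, with multiplicity at most $2K4^i$. If $r\ge1$, then $\sum_{j\ge0}j4^{-j}=4/9$ yields

$$-\log\det D\le4\alpha K\log4\sum_{i=1}^r(r-i)4^i\le3\alpha K4^r\le\frac n4.\tag{4.5}$$

If $r=0$, then $D=\mathrm{Id}$, and the bound $-\log\det D\le n/4$ is trivial.

**Step 2.** We claim that

$$\min_{k\le n}\langle\nu_k,u_k-u\rangle\le\delta_n\qquad\text{whenever }\|u\|\le\sqrt2B.\tag{4.6}$$

Suppose that this fails at some $u$. Then all $\nu_k$ are nonzero, and Lemma A.1(1) gives $\gamma(\mathcal K_n)\le(1-1/e)^n<0.64^n$.

Work in a finite-dimensional subspace containing $u$, all $\nu_k$, and the range of $P_r\oplus P_r$. This subspace is invariant under $D$. The set $\mathcal K_n$ contains every $u'$ with $|\langle\nu_k,u'-u\rangle|\le\delta_n$ for all $k$. Since $\|u\|^2/(2\tau^2)\le n/8$, Step 1 and Lemma A.1(3) give

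$$\gamma(\mathcal K_n)\ge e^{-n/8}e^{-n/4}\,0.95^n>0.65^n.$$

This contradiction proves (4.6).

The function minimized by $\pi$ is the maximum of $\sum_k\pi_k\langle\nu_k,u_k-u\rangle$ over $\|u\|\le\sqrt2B$. The minimax theorem in $\operatorname{span}(\nu_1,\dots,\nu_n)$ and (4.6) therefore imply

$$\sum_k\pi_k\langle\nu_k,u_k-u\rangle\le\delta_n\qquad\text{whenever }\|u\|\le\sqrt2B.\tag{4.7}$$

**Step 3.** Fix $\boldsymbol m,\boldsymbol\kappa\in\mathcal R$ and $\lambda\in[0,\Lambda]$. Write $\zeta=\zeta(\boldsymbol m)$ and $\omega=\omega(\lambda,\boldsymbol\kappa)$. The point $u=(S^{-1}\zeta,\omega)$ has norm at most $\sqrt2B$. Expanding the inner product,

$$\langle\nu_k,u_k-u\rangle=\langle\omega_k-\omega,Sp_k\rangle+\langle v_k,\zeta-\zeta_k\rangle+\langle\omega,\zeta_k\rangle-\langle\omega_k,\zeta\rangle.$$

The first two terms are nonnegative, by the dual and primal steps respectively. Hence (4.7) and (4.1) give

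$$\Gamma^0(\widetilde\rho)+\lambda\int G(\cdot,\boldsymbol\kappa)\,d\widetilde\rho\le F^0(\boldsymbol m)+\sum_k\pi_k\lambda_kG(\boldsymbol m,\boldsymbol\kappa_k)+(1+\Lambda)\delta_n.$$

Take the supremum over $\boldsymbol\kappa$ and integrate with respect to $\rho(d\boldsymbol m)$. Since $\lambda_k\ge0$ and $\int G(\cdot,\boldsymbol\kappa_k)\,d\rho\le\mathcal{ER}(\rho)$, the result follows. ∎

### 4.3. Removing the bound on the multiplier

An optimal multiplier may be large, or may not exist. We therefore run Algorithm 1 at several scales and mix the outputs. Given $N\ge2$, let $\ell=\lceil\alpha'\log_2N\rceil$, and suppose that $N\ge4(\ell+1)$. For $\alpha=1/4$, this holds for all $N\ge20$. Define

$$h(\lambda)=\int_0^{1+\lambda}\min\{s,\ell+1\}^{\alpha'}ds,\qquad h_0(\lambda)=(1+\lambda)\min\{1+\lambda,\ell+1\}^{\alpha'}.$$

The function $h$ is convex, and $h_0/(1+\alpha')\le h\le h_0$.

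> **Algorithm 2 (optimal LP-CCE).**
>
> 1. For $j=0,\dots,\ell$, run Algorithm 1 with
> $$\Lambda=2^j,\qquad n=n_j:=\Big\lfloor\frac N4\Big(2^{-j}+\frac1{\ell+1}\Big)\Big\rfloor.$$
> Call the output $(\rho^{[j]},\lambda^{[j]})$. Evaluate $\mathcal{ER}(\rho^{[j]})$ and set
> $$V_j=\max\{L(\rho^{[j]},0),L(\rho^{[j]},2^j)\}-(1+2^j)\delta_{n_j}.$$
> 2. Let $j^*$ maximize $V_j$, and put $\underline V=V_{j^*}$.
> 3. Choose a probability vector $\theta$ minimizing
> $$\sup_{\lambda\ge0}\frac{\sum_j\theta_jL(\rho^{[j]},\lambda)-\underline V}{h(\lambda)}.$$
>
> Return $\widehat\rho^{(N)}=\sum_j\theta_j\rho^{[j]}$ and $\widehat\lambda^{(N)}=\lambda^{[j^*]}$.

Since $h(\lambda)\ge(1+\lambda)/(1+\alpha')$, the last step minimizes a continuous convex function on a simplex. We can now state the main result.

**Theorem 4.1.** *Let Assumptions 2.1 hold, let $N\ge20$, and use the representation of Lemma 4.1. Algorithm 2 solves at most $N$ mean field control problems and $N$ standard control problems, and $\widehat\rho^{(N)}$ has at most $N$ atoms. There is $C$, depending only on $c$, such that for all $(\rho,\lambda)\in\mathcal M\times\mathbb R_+$,*

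$$\mathrm{Gap}_{(\rho,\lambda)}\big(\widehat\rho^{(N)},\widehat\lambda^{(N)}\big)\le C(1+\lambda)\Big(\frac{\min\{1+\lambda,\log N\}}N\Big)^{3/4}.\tag{4.8}$$

*Moreover, the following hold.*

1. *Every cluster point of $(\widehat\rho^{(N)})_N$ is an optimal LP-CCE, and*
$$\Gamma^0(\widehat\rho^{(N)})\le V^{LP}+CN^{-3/4},\qquad \mathcal{ER}(\widehat\rho^{(N)})\le C\Big(\frac{\log N}N\Big)^{3/4}.$$
2. *Suppose that some $\lambda^*\ge0$ satisfies $L(\cdot,\lambda^*)\ge V^{LP}$. Then*
$$\mathcal{ER}(\widehat\rho^{(N)})\le C(2+\lambda^*)^{7/4}N^{-3/4},\qquad |\Gamma^0(\widehat\rho^{(N)})-V^{LP}|=O(N^{-3/4}).$$
3. *If the game is strictly feasible, then such a $\lambda^*$ exists. In this case $(\widehat\lambda^{(N)})_N$ is bounded, and every cluster point of $(\widehat\rho^{(N)},\widehat\lambda^{(N)})_N$ is a saddle point of $L$.*

*Proof.* We write Steps 1 and 2 for a general order $\alpha$, with constants $C_1,C_2,C_3$ depending only on $(\alpha,K)$. Let $\rho^*$ be an optimal LP-CCE.

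We have $\sum_jn_j\le3N/4$, and evaluating the regrets takes $\ell+1\le N/4$ further standard control problems. This proves the counts.

**Step 1.** We show that each multiplier is handled by one of the runs. The number rounded in the definition of $n_j$ is at least $1$, so $n_j\ge N/(8\min\{2^j,\ell+1\})$. Thus

$$\varepsilon_j:=(1+2^j)\delta_{n_j}\le C_1\,2^j\min\{2^j,\ell+1\}^{\alpha'}N^{-\alpha'}.\tag{4.9}$$

Proposition 4.1 gives $V_j\le L(\rho,\lambda^{[j]})$ for every $\rho$. Therefore

$$\underline V\le\min_{\rho\in\mathcal M}L(\rho,\widehat\lambda^{(N)})\le L(\rho^*,\widehat\lambda^{(N)})\le V^{LP}.\tag{4.10}$$

If $\lambda\le2^\ell$, let $j\ge0$ be minimal with $2^j\ge\lambda$. Then $2^j\le2(1+\lambda)$. Since $L$ is affine in the multiplier,

$$L(\rho^{[j]},\lambda)\le V_j+\varepsilon_j\le\underline V+\varepsilon_j.$$

If $\lambda>2^\ell$, put $t=\lambda2^{-\ell}>1$. Using (4.10) and $|F^0|\le K^2$,

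$$L(\rho^{[\ell]},\lambda)-\underline V=t\big(L(\rho^{[\ell]},2^\ell)-\underline V\big)+(t-1)\big(\underline V-\Gamma^0(\rho^{[\ell]})\big)\le\lambda2^{-\ell}(\varepsilon_\ell+2K^2).$$

In this case $2^{-\ell}\le N^{-\alpha'}$ and $1+\lambda\ge\ell+1$. By (4.9) and $h_0\le(1+\alpha')h$, both cases give

$$\min_jL(\rho^{[j]},\lambda)\le\underline V+C_2N^{-\alpha'}h(\lambda),\qquad\lambda\ge0.\tag{4.11}$$

**Step 2.** We show that one mixture handles all multipliers. The function

$$(\theta,\lambda)\mapsto\sum_j\theta_jL(\rho^{[j]},\lambda)-C_2N^{-\alpha'}h(\lambda)$$

is continuous, affine in $\theta$ on a compact simplex, and concave in $\lambda$. By Sion's minimax theorem [25] and (4.11), some $\theta$ makes it at most $\underline V$ for all $\lambda\ge0$. The vector chosen by Algorithm 2 then has the same property. Convexity of $\mathcal{ER}$ and (4.10) yield

$$L(\widehat\rho^{(N)},\lambda)-L(\rho,\widehat\lambda^{(N)})\le C_2N^{-\alpha'}h_0(\lambda)\le C_3(1+\lambda)\Big(\frac{\min\{1+\lambda,\log N\}}N\Big)^{\alpha'}.\tag{4.12}$$

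For $\alpha=1/4$, this is (4.8).

**Step 3.** Take $\rho=\rho^*$ in (4.8), and recall that $L(\rho^*,\widehat\lambda^{(N)})\le V^{LP}$. The choice $\lambda=0$ gives the first inequality in part 1. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives the second. The claim about cluster points follows from the continuity of $\Gamma^0$ and $\mathcal{ER}$.

For part 2, take $\lambda=\lambda^*+1$. Since $L(\widehat\rho^{(N)},\lambda^*+1)\ge V^{LP}+\mathcal{ER}(\widehat\rho^{(N)})$, we obtain the regret bound. The cost bound follows from part 1 and

$$V^{LP}-\Gamma^0(\widehat\rho^{(N)})\le\lambda^*\mathcal{ER}(\widehat\rho^{(N)}).$$

**Step 4.** Suppose that $\mathcal{ER}(\overline\rho)<0$. Applying (4.8) to $(\overline\rho,0)$ gives $\widehat\lambda^{(N)}|\mathcal{ER}(\overline\rho)|\le C+2K^2$, so the multipliers are bounded. As $\mathcal M$ is compact, cluster points exist.

Passing to the limit in (4.8), every cluster point $(\widehat\rho,\widehat\lambda)$ satisfies $L(\widehat\rho,\lambda)\le L(\rho,\widehat\lambda)$ for all $(\rho,\lambda)$. It is therefore a saddle point. Finally, $L(\cdot,\widehat\lambda)\ge L(\widehat\rho,0)=V^{LP}$, so we may take $\lambda^*=\widehat\lambda$. ∎

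**Corollary 4.1.** *If $\Gamma^0$ is constant, then $\mathcal{ER}(\widehat\rho^{(N)})\le4CN^{-3/4}$. For general $\Gamma^0$, if $\mathcal{ER}(\overline\rho)<0$, then a mixture of $\widehat\rho^{(N)}$ and $\overline\rho$ is an exact LP-CCE with cost $V^{LP}+O(N^{-3/4})$.*

*Proof.* For the first claim, take $\lambda^*=0$. For the second, let $e=\max\{\mathcal{ER}(\widehat\rho^{(N)}),0\}$ and give $\overline\rho$ the weight $e/(e+|\mathcal{ER}(\overline\rho)|)=O(N^{-3/4})$. By convexity, the mixture has nonpositive regret. ∎

**Remark 4.1.** As in [5, Theorem 6.1], subproblems are solved exactly, and the theorem counts iterations rather than running time. Our mean field control problems need not be convex. The Gaussian means and the mixing weights are finite-dimensional computations once the relevant inner products are known.

The primal step of [5] is much more demanding than ours. With constant $\Gamma^0$ and zero Bregman potential, a single such step already returns an exact LP-CCE. We do not know whether the logarithm in part 1 is necessary.

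## 5. Lower Bounds

### 5.1. Optimality of the rate

The next result applies to every method that adds at most one flow to its lottery per iteration, however that flow is computed.

**Theorem 5.1.** *For every $N\ge1$ there is a strictly feasible game satisfying Assumptions 2.1 with $c=16$ in which every lottery $\rho$ with at most $N$ atoms satisfies*

$$\Gamma^0(\rho)-V^{LP}+\mathcal{ER}(\rho)\ge2^{-15}N^{-3/4}.$$

*In particular, $\mathrm{Gap}_{(\rho^*,1)}(\rho,\lambda)\ge2^{-15}N^{-3/4}$ for every optimal LP-CCE $\rho^*$ and every $\lambda\ge0$.*

In the construction, half of the population stores a label in its position. The other half steers the mean along a curve determined by that label. Deviating players can then test whether the labels are uniformly distributed.

*Proof.* Let $d=\lceil\sqrt{2N}\rceil$, so that $2\le d\le2\sqrt N$. Put $D=256d$ and $\eta=2^{-17}d^{-3/2}$. Let $s^1,\dots,s^D\in\{\pm1\}^d$ be given by Lemma A.2.

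**Step 1.** We define the game. Divide $(1,2]$ into equal intervals $I_1,\dots,I_D$. For $t\in I_j$, let $\vartheta(t)$ be the distance from $t$ to the endpoints of $I_j$. To each label $i=(k,l)\in\{1,\dots,d\}^2$, associate the $1$-Lipschitz curve

$$y_i(1)=\frac kd,\qquad y_i(t)=\frac kd+s^j_l\,\vartheta(t)\quad(t\in I_j).$$

Let $\psi(y)=\operatorname{sgn}(y)\min\{|y|,(\frac1{2d}-|y|)^+\}$. For $e\in\{\pm1\}^d$ and $t\in I_j$, set

$$\phi_e(t,y)=\sum_ke_k\,\psi\Big(y-\frac kd\Big)-\frac{\vartheta(t)}{d^2}\sum_{k,l}e_ks^j_l.$$

This function is $1$-Lipschitz in $y$ and bounded by $1/2$. For a probability vector $\pi$ on the labels, put $r_k=(\pi_{(k,l)}-d^{-2})_{l\le d}\in\mathbb R^d$. Since $\vartheta\le1/(4d)$,

$$\sum_i\pi_i\,\phi_e(t,y_i(t))=\vartheta(t)\sum_ke_k\langle s^j,r_k\rangle,\qquad t\in I_j.\tag{5.1}$$

Choose distinct points $x_i\in[-4,-3]$ and Lipschitz functions $\theta_i\ge0$ with $\theta_i(x_i)=2$. We require $\sum_i\theta_i$ to be at most $2$ everywhere, equal to $2$ on $(-\infty,-1]$, and zero on $[0,\infty)$. Define

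$$f_*(t,x,y)=\sum_i\theta_i(x)\min\{|y-y_i(t)|,1\}.$$

Take $T=2$, $m_0^*=\frac12(\delta_{-4}+\delta_4)$, $\hat f(t,x)=x$, $\hat f^0=0$ and zero terminal costs. An action consists of a speed $v\in[-2,2]$ and a mode in $\{*\}\cup\{\pm1\}^d$. We identify this set with a finite union of disjoint closed subintervals of $[0,1]$.

For $t\le1$, the drift is $v$ and the costs vanish. For $t>1$, the drift is $v\min\{x^+,1\}$ and

$$(\bar f,\bar f^0)=\begin{cases}(f_*(t,x,y),\,0)&\text{in mode }*,\\ (\phi_e(t,y)+13\eta,\,3)&\text{in mode }e.\end{cases}$$

In every mode, $\bar f+\bar f^0\ge f_*$ for $t>1$.

It remains to choose $\sigma$. Let $X$ be driven by any progressively measurable speed in $[-2,2]$. This covers the processes of Lemma 3.1(4), because the drift is linear in $v$. Let $X^\circ$ solve the equation with the same speed and initial condition, but without noise. Gronwall's lemma gives $\sup_t|X_t-X_t^\circ|\le e^4\sigma\sup_t|W_t|$. We can thus fix $\sigma\in(0,1]$ such that, for all speeds, all $t\in(1,2]$ and all $y$,

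$$\mathbb E|X_t-X_t^\circ|\le\eta,\qquad \mathbb E|f_*(t,X_t,y)-f_*(t,X^\circ_t,y)|\le\eta.\tag{5.2}$$

On $\{\xi=-4\}$, we have $X_t^\circ=X_1^\circ\le-2$ for $t\ge1$. Hence $\mathbb P(X_t\le-1)\ge\frac12-\eta\ge\frac14$ for $t\in(1,2]$. Assumptions 2.1 hold with $c=16$.

**Step 2.** We construct a strict equilibrium of cost zero. For each label $i$, let $\boldsymbol m^i$ be generated by the following control, always in mode $*$.

- If $\xi=-4$, use the speed $x_i+4$.
- If $\xi=4$, use the speed $2y_i(1)-x_i-4$ on $[0,1]$, and the speed $2\dot y_i(t)$ afterwards.

All these speeds lie in $[-2,2]$. For $t\ge1$, the two values of $X_t^\circ$ are $x_i$ and $2y_i(t)-x_i\ge3$, so $\mathbb E[X_t^\circ]=y_i(t)$. By (5.2), $|y_{\boldsymbol m^i}-y_i|\le\eta$ on $(1,2]$, and $F[\boldsymbol m^i](\boldsymbol m^i)\le2\eta$.

Let $\overline\rho=d^{-2}\sum_i\delta_{\boldsymbol m^i}$. Consider the running cost of a deviating player at a time $t>1$, averaged over $\overline\rho$.

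In a mode $e$, this cost is at least $12\eta$, by (5.1) with uniform $\pi$. In mode $*$, it is nonnegative. Moreover, for each $i$, at least half of the labels $i'$ have a different first coordinate, and these satisfy $|y_{\boldsymbol m^{i'}}(t)-y_i(t)|\ge1/(2d)$. So when $x\le-1$, the cost in mode $*$ is at least $1/(2d)\ge12\eta$.

Every deviation therefore costs at least $12\eta/4=3\eta$, and $\mathcal{ER}(\overline\rho)\le-\eta<0$. Since $\Gamma^0\ge0=\Gamma^0(\overline\rho)$, we also have $V^{LP}=0$.

**Step 3.** We bound the error of a lottery with few atoms. For $\boldsymbol m\in\mathcal R$, let $i(\boldsymbol m)$ attain

$$\Delta(\boldsymbol m)=\min_i\int_1^2\min\{|y_{\boldsymbol m}(t)-y_i(t)|,1\}\,dt.$$

By (5.2), and because $X^\circ$ is constant after time $1$ on $\{\xi=-4\}$,

$$F^0(\boldsymbol m)+F[\boldsymbol m](\boldsymbol m)\ge\mathbb E\Big[\mathbf 1_{\{\xi=-4\}}\int_1^2f_*(t,X_1^\circ,y_{\boldsymbol m}(t))\,dt\Big]-\eta\ge\Delta(\boldsymbol m)-\eta.\tag{5.3}$$

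Let $\rho$ have at most $N\le d^2/2$ atoms, and let $\pi$ be the law of $i(\boldsymbol m)$ under $\rho$. Then $\pi$ misses at least half of the labels, so $\sum_i|\pi_i-d^{-2}|\ge1$. By Cauchy–Schwarz, the Euclidean norms of the vectors $r_k$ satisfy $\sum_k|r_k|\ge d^{-1/2}$.

Let $\boldsymbol\kappa$ be the deviation with speed zero that uses on $I_j$ a mode $e^j$ with $e^j_k\langle s^j,r_k\rangle=-|\langle s^j,r_k\rangle|$ for all $k$. We have $|\phi_e(t,y)-\phi_e(t,y')|\le\min\{|y-y'|,1\}$ and $\int_{I_j}\vartheta\,dt=1/(4D^2)$. Hence (5.1) gives

$$\int F[\boldsymbol m](\boldsymbol\kappa)\,\rho(d\boldsymbol m)\le\int\Delta\,d\rho+13\eta-\frac1{4D^2}\sum_{j,k}|\langle s^j,r_k\rangle|.$$

Combining this with (5.3) and Lemma A.2,

$$\Gamma^0(\rho)+\mathcal{ER}(\rho)\ge\frac1{16D\sqrt d}-14\eta\ge2^{-13}d^{-3/2}\ge2^{-15}N^{-3/4}.$$

The last assertion of the theorem follows from $L(\rho^*,\lambda)\le V^{LP}$. ∎

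**Remark 5.1.** The game depends on $N$, and its volatility is small. Theorem 5.1 thus matches (4.8) over the class of games with a given $c\ge16$. It does not exclude a better exponent with constants that also depend on $1/\sigma$.

### 5.2. The case of $m$-dependent dynamics

The existence theory of [5] also allows drifts $\bar b(t,x,Y_t,a)$ with $Y_t=\int\hat b(t,x)\,\mu_t(dx,da)$. Here $\hat b$ is bounded and continuous, and $\bar b$ is as in (S3) and continuous in $(x,y,a)$.

For such games we use the probabilistic formulation of [5, Section 3]. A correlated flow $(a,\mu)$ consists of a progressively measurable control and a random flow drawn at time zero, independently of $(\xi,W)$. It is *consistent* if $\mu_t$ is the law of $(X_t,a_t)$ given $\mu$.

Let $J(a,\mu)$ and $J^0(a,\mu)$ be the expected costs of the player and the moderator. The regret is $\mathcal{ER}(a,\mu)=J(a,\mu)-\inf_\beta J(\beta,\mu)$, where $\beta$ ranges over controls that are progressively measurable for the filtration of $(\xi,W)$. A *mean-field CCE* is a consistent correlated flow with nonpositive regret.

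**Proposition 5.1.** *Let $\epsilon_N\in(0,1]$ tend to zero. There is a single game of this kind with the following properties. The minimum of $J^0$ over mean-field CCEs is zero. For every $N$, each consistent correlated flow in which $\mu$ takes at most $N$ values satisfies*

$$J^0(a,\mu)+\mathcal{ER}(a,\mu)\ge\epsilon_N.$$

*Proof.* Let $U$ be uniform on $[0,1/2]$, drawn at time zero independently of $W$. For $\mathbf y\in[-5,5]^N$, set

$$\phi_{\mathbf y}(y)=\epsilon_N\min\Big\{1,\;16N\min_{i\le N}|y-y_i|-1\Big\}.$$

This function takes values in $[-\epsilon_N,\epsilon_N]$. It equals $-\epsilon_N$ at each $y_i$, and equals $\epsilon_N$ outside a set of length at most $1/4$. Hence $\mathbb E[\phi_{\mathbf y}(U)]\ge0$.

Let $\Psi$ consist of the zero function and all the $\phi_{\mathbf y}$, for all $N$. For each $N$ these functions form a compact set, and their norms tend to zero. So $\Psi$ is compact in $C_b(\mathbb R)$.

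Let $A$ be the Cantor set. Every nonempty compact metric space is a continuous image of $A$, so there is a continuous surjection $a\mapsto(v^a,\phi^a)$ onto $[0,1]\times\Psi$. Taking the smallest preimage gives a Borel right inverse.

Take $T=3$, $\sigma=1$, $\xi=0$ and $\hat b(t,x)=e^{t/2}\sin x$, so that $|Y_t|\le5$. Let the drift be $v^a$ on $[0,1]$, zero on $(1,2]$, and $\phi^a(Y_t)$ on $(2,3]$. Set

$$f=-x\,\mathbf 1_{(1,2]}(t),\qquad g=x,\qquad f^0=\|\phi^a\|_\infty\mathbf 1_{(2,3]}(t),\qquad g^0=0.$$

For every control, $J(a,\mu)=\mathbb E[X_3-X_2]=\mathbb E\int_2^3\phi^{a_t}(Y_t)\,dt$. In particular, $J+J^0\ge0$.

Recommend the constant action with $(v^a,\phi^a)=(\arcsin U,0)$, and let $\mu_t$ be the state-action law given $U$. This flow is consistent, $J=J^0=0$, and $Y_t=U$ for $t\ge1$. Deviations are independent of $U$, so their cost is nonnegative. The flow is thus a mean-field CCE, and it is optimal since $J^0\ge0$.

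If instead $\mu$ takes at most $N$ values, then $Y_t$ is always a coordinate of a deterministic measurable path $\mathbf y(t)\in[-5,5]^N$. The deterministic deviation with $\phi^{\beta_t}=\phi_{\mathbf y(t)}$ costs $-\epsilon_N$. Together with $J+J^0\ge0$, this proves the claim. ∎

## 6. Examples

Consider the flocking model and the emission abatement game of [5, Section 8], written as minimization problems. Both satisfy

$$b=a,\qquad \hat f=x,\qquad g=0,\qquad \bar f(t,x,y,a)=\bar f(t,x,0,a)+f_2(t,y)-xy\tag{6.1}$$

for some function $f_2$.

**Corollary 6.1.** *Under Assumptions 2.1 and (6.1), there is a representation of order $2$. With it, Algorithm 2 satisfies (4.8) with exponent $5/2$ in place of $3/4$, for all sufficiently large $N$.*

*Proof.* Let $F_1(\boldsymbol\kappa)=\int_0^T\!\int\bar f(t,x,0,a)\,d\kappa_t\,dt$ and $Z_{\boldsymbol m}(t)=\int_t^Ty_{\boldsymbol m}(s)\,ds$. We have $y_{\boldsymbol\kappa}(0)=y_{\boldsymbol m}(0)$ and $\dot y_{\boldsymbol\kappa}(t)=\int a\,d\kappa_t$ for a.e. $t$. Integration by parts gives

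$$G(\boldsymbol m,\boldsymbol\kappa)=F_1(\boldsymbol m)-F_1(\boldsymbol\kappa)+\int_0^TZ_{\boldsymbol m}(\dot y_{\boldsymbol\kappa}-\dot y_{\boldsymbol m})\,dt.$$

So (4.1) holds in $H=\mathbb R^3\times L^2([0,T])$ with $w^0=(1,0,0,0)$ and

$$\zeta(\boldsymbol m)=\Big(F^0(\boldsymbol m),\,F_1(\boldsymbol m)-\int_0^TZ_{\boldsymbol m}\dot y_{\boldsymbol m}\,dt,\,1,\,Z_{\boldsymbol m}\Big),\qquad w(\boldsymbol\kappa)=\big(0,1,-F_1(\boldsymbol\kappa),\dot y_{\boldsymbol\kappa}\big).$$

The map $\boldsymbol m\mapsto Z_{\boldsymbol m}$ is continuous, and $\boldsymbol m\mapsto\dot y_{\boldsymbol m}$ is bounded and weakly continuous. This gives the required continuity of $\zeta$ and $w$.

For $i\ge1$, let $P_i$ project onto the product of $\mathbb R^3$ with the piecewise affine functions on $4^i$ equal intervals. Since $|Z_{\boldsymbol m}''|\le c$, condition (4.2) holds with $\alpha=2$. Now apply (4.12). ∎

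Both examples are strictly feasible [5, Appendix C]. By Steps 3 and 4 in the proof of Theorem 4.1, the positive part of the regret and the error in the moderator's cost are then $O(N^{-5/2})$.

## Appendix A. Technical Results

**Lemma A.1.** *Let $\gamma=\mathcal N(0,\tau^2\mathrm{Id})$ on a Euclidean space $E$. Let $\mathcal K$ be a closed convex set with $\gamma(\mathcal K)>0$, and let $\bar u$ be the mean of $\gamma(\cdot\mid\mathcal K)$.*

1. *Every half-space with $\bar u$ on its boundary has conditional measure in $[1/e,1-1/e]$.*
2. *$\|\bar u\|^2\le2\tau^2\log(1/\gamma(\mathcal K))$.*
3. *Let $D$ be symmetric with eigenvalues in $(0,1]$, and suppose that $2\tau\|D\nu_k\|\le\delta$ for $k=1,\dots,n$. Put $\mathcal S=\{z:|\langle\nu_k,z\rangle|\le\delta\text{ for all }k\}$. Then, for every $u\in E$,*
$$\gamma(u+\mathcal S)\ge e^{-\|u\|^2/(2\tau^2)}\,0.95^n\det D.$$

*Proof.* Grünbaum's inequality for log-concave densities [14] states that a half-space containing the mean has probability at least $1/e$. Applying it to both sides of the hyperplane proves part 1.

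For part 2, Jensen's inequality gives $e^{\langle z,\bar u\rangle}\le e^{\tau^2\|z\|^2/2}/\gamma(\mathcal K)$ for all $z$. Take $z=\bar u/\tau^2$.

For part 3, the symmetry of $\mathcal S$ gives

$$\gamma(u+\mathcal S)=e^{-\|u\|^2/(2\tau^2)}\int_{\mathcal S}\cosh\big(\langle u,z\rangle/\tau^2\big)\,\gamma(dz)\ge e^{-\|u\|^2/(2\tau^2)}\gamma(\mathcal S).$$

Since $D$ is a contraction, a change of variables gives $\gamma(\mathcal S)\ge\det D\cdot\gamma(D^{-1}\mathcal S)$. The set $D^{-1}\mathcal S$ is the intersection of the slabs $\{z:|\langle D\nu_k,z\rangle|\le\delta\}$. Each slab has half-width at least two standard deviations, and hence measure at least $0.95$. By Šidák's inequality [23], the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. ∎

The next lemma is a standard embedding of Euclidean space into $\ell^1$ by sign vectors [22]. We include a proof to fix the constants.

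**Lemma A.2.** *For $D=256d$, there are $s^1,\dots,s^D\in\{\pm1\}^d$ such that $\frac1D\sum_j|\langle s^j,x\rangle|\ge\frac14|x|$ for all $x\in\mathbb R^d$.*

*Proof.* Draw the $s^j$ independently and uniformly. For a unit vector $x$, the variable $\langle s^1,x\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality then gives $\mathbb E|\langle s^1,x\rangle|\ge3^{-1/2}$.

Let $\varepsilon_j$ be further independent uniform signs. Symmetrization and the contraction inequality for the map $|\cdot|$ each cost a factor of at most $2$ [12, Lemma 6.3 and Theorem 4.12]. Thus

$$\mathbb E\sup_{|x|=1}\Big|\frac1D\sum_j|\langle s^j,x\rangle|-\mathbb E|\langle s^1,x\rangle|\Big|\le4\,\mathbb E\Big|\frac1D\sum_j\varepsilon_js^j\Big|\le4\sqrt{\frac dD}=\frac14.$$

Some realization has supremum at most $1/4$. Since $3^{-1/2}-\frac14>\frac14$, this realization has the required property. ∎

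## References

[1] R. Alexander, *Geometric methods in the study of irregularities of distribution*, Combinatorica 10 (1990).

[2] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina, *The first-order oracle complexity of Lipschitz convex optimization in nondual settings*, arXiv:2609.20687.

[3] L. Campi, F. Cannerozzi and F. Cartellier, *Coarse correlated equilibria in linear quadratic mean field games and application to an emission abatement game*, arXiv:2311.04162.

[4] L. Campi, F. Cannerozzi and M. Fischer, *Coarse correlated equilibria for continuous time mean field games in open loop strategies*, arXiv:2303.16728.

[5] L. Campi, F. Cannerozzi and I. Tzouanas, *Optimal coarse correlated equilibria in mean field games: linear programming and no-regret learning*, arXiv:2606.20062.

[6] B. Cox, A. Juditsky and A. Nemirovski, *Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators*, J. Optim. Theory Appl. 172 (2017).

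[7] R. Dumitrescu, M. Leutscher and P. Tankov, *Control and optimal stopping mean field games: a linear programming approach*, Electron. J. Probab. 26 (2021).

[8] A. Giannopoulos, *On some vector balancing problems*, Studia Math. 122 (1997).

[9] E. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb. 64 (1989).

[10] M. Huang, R. Malhamé and P. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst. 6 (2006).

[11] J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math. 2 (2007).

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[13] A. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl. 6 (1965).

[14] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms 30 (2007).

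[15] Y. Makovoz, *Random approximants and neural networks*, J. Approx. Theory 85 (1996).

[16] J. Matoušek, *Tight upper bounds for the discrepancy of half-spaces*, Discrete Comput. Geom. 13 (1995).

[17] H. Moulin and J.-P. Vial, *Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon*, Internat. J. Game Theory 7 (1978).

[18] P. Muller et al., *Learning correlated equilibria in mean-field games*, arXiv:2208.10138.

[19] P. Muller et al., *Learning equilibria in mean-field games: introducing mean-field PSRO*, arXiv:2111.08350.

[20] A. Nemirovski, S. Onn and U. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. 35 (2010).

[21] D. J. Newman, *Location of the maximum on unimodal surfaces*, J. ACM 12 (1965).

[22] G. Schechtman, *Random embeddings of Euclidean spaces in sequence spaces*, Israel J. Math. 40 (1981).

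[23] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc. 62 (1967).

[24] J. W. Siegel and J. Xu, *Optimal convergence rates for the orthogonal greedy algorithm*, IEEE Trans. Inform. Theory 68 (2022).

[25] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958).

[26] B. H. Zhang et al., *Computing optimal equilibria and mechanisms via learning in zero-sum extensive-form games*, Advances in Neural Information Processing Systems 36 (2023).
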